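# Online Linear Regression with Noisy Inputs and Its Application to Exploration Through a Noisy Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how smooth the features of a linearly parameterized Markov Decision Process must be for efficient learning when the state is seen only through Gaussian sensor noise. For noise level $\tau$ and features of effective bandwidth $B$, our algorithm competes with the best history-dependent policy after $e^{O(\tau^2B^2)}$ times polynomially many episodes. It needs no stability, excitation or low-rank assumption, and the action space is arbitrary. A lower bound matches the exponent up to a constant. Polynomial exploration is therefore possible exactly for those smoothness classes whose spectra decay at least at a Gaussian rate. For example, it is possible with erf features and impossible with tanh features. We also prove that sensor noise makes resets necessary.

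## Introduction

Strehl and Littman (2007) showed that an agent can explore the system $x_{t+1}=M\phi(x_t,u_t)+w_t$ with experience polynomial in the dimension, for any bounded feature map $\phi$. Their tool was a regression algorithm that "knows what it knows" (KWIK). This guarantee and its sharper successors (Kakade et al., 2020) assume that the state is observed exactly. The robots that motivated the model (Abbeel & Ng, 2005) have only noisy sensors.

Sensor noise causes three difficulties. The inputs of the regression are corrupted, so least squares is biased. The action depends on the same corruption, which invalidates the usual corrections. Finally, the agent cannot tell whether it has visited an unknown state.

We prove three results about this setting.

- **Smooth features suffice.** Sensor noise costs a factor $e^{O(\tau^2B^2)}$ beyond a polynomial (Theorem 2). The main idea is to perturb the agent's own reading along one random direction before acting on it. Suitable weights then recover the moments that an observer of the hidden state would measure.
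- **The smoothness threshold is sharp.** Any spectral decay slower than Gaussian makes exploration superpolynomial, however small the fixed sensor noise is (Theorem 3 and its corollaries).
- **Resets are necessary.** Without them, even band-limited features require exponential experience (Theorem 4). The fully observed result needs no resets.

These results concern sample complexity. Like Strehl and Littman, we assume access to a planner.

Section 1 poses and solves a KWIK regression problem with noisy inputs and feedback. Section 2 applies the solution to reinforcement learning and proves the two lower bounds.

# 1 Online Linear Regression with Noisy Inputs

Let $\phi:\mathbb R^{n_S}\times A\to\mathbb R^n$ be known, with $\|\phi\|\le1$. The unknown matrix $M$ has rows $\theta_1,\dots,\theta_{n_S}$ of norm at most 1. Vector norms are Euclidean and matrix norms are Frobenius. The noise levels $\sigma,\tau>0$ are known, and all functions are measurable.

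**Definition 1** *For $L\ge1$, the map $\phi$ is **$(B,L,\eta)$-smooth** if there are a known probability measure $\mu$ on $\{\omega:\|\omega\|\le B\}$ and known vectors $c(\omega,u)\in\mathbb C^n$ of norm at most $L$ such that*
$$\tilde\phi(x,u):=\int e^{i\omega\cdot x}c(\omega,u)\,d\mu(\omega)\quad\text{satisfies}\quad\|\phi(x,u)-\tilde\phi(x,u)\|\le\eta(1+\|x\|)\ \text{ for all }x,u.$$

No continuity in $u$ is required. Section 1.3 gives examples.

The learning problem has $T$ rounds. In each round an adaptive adversary chooses a *source*, which has two parts:

- a joint distribution of a hidden input $x$ and a visible context $\xi$, with $E(1+\|x\|)^2\le D^2$ for a known $D$;
- a feedback rule $g$, which is told to the learner.

The learner may then run independent *trials*. A trial draws $(x,\xi)$ and reveals $\xi$ and the reading $y=x+v$. The learner chooses any action $u'$ and observes $y^+=M\phi(x,u')+v^+$. The noises $v\sim N(0,\tau^2I)$ and $v^+\sim N(0,(\sigma^2+\tau^2)I)$ are drawn afresh.

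The *feature vector of the source* is $z=\phi(x,g(y,\xi))$. It is never observed. The learner enters each round holding an estimate $\hat M$ and a width function $W:\mathbb R^n\to[0,\infty)$. It ends the round by outputting "known" or $\emptyset$.

**Definition 2** *An algorithm is **admissible**, with accuracy $\epsilon$ and bound $k^*$, if the following hold with probability at least $1-\delta$.*

1. *In every round, $\|(\hat M-M)z\|\le W(z)$ for all $z\in\mathbb R^n$.*
2. *If the output is "known", the feature vector of the source satisfies $E\,W(z)^2\le\epsilon^2$.*
3. *The output is $\emptyset$ in at most $k^*$ rounds.*

## 1.1 Solution

Given $\epsilon\in(0,1]$, choose $\alpha=\tilde\Theta(\epsilon^2/(nn_S))$ in $(0,1]$ so that
$$k^*:=2n\log_2(2/\alpha)\quad\text{satisfies}\quad 24k^*n_S\alpha\le\epsilon^2. \tag{1}$$
Put $\Lambda=2\sqrt{\ln(12L^2/\alpha)}$.

To *dither* a reading $y$ at frequency $\omega$, let $\beta=\tau\|\omega\|$ and $\hat\omega=\omega/\|\omega\|$, taking any fixed unit vector if $\omega=0$. Draw $\zeta\sim N(0,1)$ and form
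$$y'=y+\tau\zeta\hat\omega,\qquad \kappa=\frac{e^{i\omega\cdot y'}}{\sqrt{2\pi}}\int_{-\Lambda}^{\Lambda}e^{\,i(r-2\beta)\zeta+\beta^2-\beta r}\,dr. \tag{2}$$

---

**Algorithm 1** Dithered KWIK Regression

Initialize $\hat M=0$ and $\Sigma=n\alpha I$. The width is always given by $W(z)^2=12k^*n_S\alpha\,z^T\Sigma^{-1}z$. In each round:

1. Run trials of the first kind. Draw $\omega\sim\mu$, dither at $\omega$, play $u'=g(y',\xi)$, and record $\mathrm{Re}[\kappa\,y_j^+\,c(\omega,u')]$ for each coordinate $j$.
2. Run trials of the second kind. Draw independent $\omega,\omega'\sim\mu$, dither at $\omega+\omega'$, play $u'=g(y',\xi)$, and record $\mathrm{Re}[\kappa\,c(\omega,u')c(\omega',u')^T]$.
3. Let $\hat q_j$ and $\hat G$ be median-of-means estimates from the two kinds of records. Project $\hat G$ onto $\{G\succeq0:\operatorname{tr}G\le1\}$.
4. If $\operatorname{tr}(\Sigma^{-1}\hat G)\le1$, output "known".
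5. Otherwise output $\emptyset$, store $(\hat G,\hat q)$, and add $\hat G$ to $\Sigma$. Choose each row $\hat\theta_j$ of $\hat M$ in the unit ball so that $\|\hat G\hat\theta_j-\hat q_j\|\le2\alpha$ for every stored pair. If this is impossible, keep the old row.

---

**Theorem 1** *Suppose $\phi$ is $(B,L,\alpha/(12D))$-smooth, and let $K=\Lambda\exp(4\tau^2B^2+2\tau B\Lambda)$. Algorithm 1 is admissible with accuracy $\epsilon$ and bound $k^*$ when each round uses*
$$O\!\left(\frac{K^2L^4(1+\sigma^2+\tau^2)}{\alpha^2}\,\ln\frac{2n_ST}{\delta}\right)$$
*trials. Moreover, $K^2\le\Lambda^2(12L^2/\alpha)^2e^{16\tau^2B^2}$.*

The feedback rule sees only $y'$, whereas the learner also knows $\zeta$. Given $y'$, the variable $\zeta$ is a second noisy measurement of $x$ along $\hat\omega$, and the action has not used it. The weight $\kappa$ uses this measurement both to recover $e^{i\omega\cdot x}$ and to undo the effect of the dither on the distribution of actions. Only one direction is perturbed, so the size of the weight does not depend on the dimension.

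## 1.2 Analysis

The first lemma makes this explanation precise. It allows an arbitrary function of the reading, which is why no regularity of the feedback rule is needed.

**Lemma 1** *Fix $x$ and $\omega$. Let $y\sim N(x,\tau^2I)$, and define $y',\kappa$ by (2). Then $|\kappa|\le\Lambda e^{\beta^2+\beta\Lambda}$. For every vector-valued $F$ with $\|F\|\le1$,*
$$\big\|E[\kappa F(y')]-e^{i\omega\cdot x}E[F(y)]\big\|\le3e^{-\Lambda^2/4}.$$

**Proof:** The bound on $|\kappa|$ follows directly from (2).

Let $s=\hat\omega\cdot(y'-x)/\tau$. Then $s\sim N(0,2)$, and the conditional law of $\zeta$ given $y'$ is $N(s/2,1/2)$. Therefore
$$E[e^{i(r-2\beta)\zeta}\mid y']=e^{\,i(r-2\beta)s/2-(r-2\beta)^2/4}.$$
Also $e^{i\omega\cdot y'}=e^{i\omega\cdot x}e^{i\beta s}$. When both identities are substituted into (2), every term containing $\beta$ cancels:
$$E[\kappa\mid y']=\frac{e^{i\omega\cdot x}}{\sqrt{2\pi}}\int_{-\Lambda}^{\Lambda}e^{\,irs/2-r^2/4}\,dr.$$
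Extending the integral to $\mathbb R$ changes this by at most $\sqrt2\,\Pr(|N(0,2)|>\Lambda)\le3e^{-\Lambda^2/4}$. The extended expression equals $e^{i\omega\cdot x}\sqrt2\,e^{-s^2/4}$.

The factor $\sqrt2e^{-s^2/4}$ is the density of $N(0,1)$ with respect to $N(0,2)$. It is therefore the density of the law of $y$ with respect to the law of $y'$. Multiplying by $F(y')$ and taking expectations proves the claim. $\square$

**Lemma 2** *Let $G=E[zz^T]$ for the current source. Under the conditions of Theorem 1, with probability at least $1-\delta$, every round satisfies*
$$\|\hat G-G\|\le\alpha\qquad\text{and}\qquad\|\hat q_j-G\theta_j\|\le\alpha\ \text{ for all }j. \tag{3}$$

**Proof:** Write $\eta=\alpha/(12D)$ and $\tilde z=\tilde\phi(x,g(y,\xi))$.

For a record of the first kind, condition on $(x,\xi,\omega)$ and average out $v^+$. Apply Lemma 1 to
$$F(y')=L^{-1}\,\big[\theta_j\cdot\phi(x,g(y',\xi))\big]\,c(\omega,g(y',\xi)),$$
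and then average over $(x,\xi,\omega)$. Before the real part is taken, the mean of the record is within $3Le^{-\Lambda^2/4}\le\alpha/4$ of $E[(\theta_j\cdot z)\tilde z]$. That vector is within $\eta D$ of $G\theta_j$.

For the second kind, use $F(y')=L^{-2}c(\omega,g(y',\xi))\,c(\omega',g(y',\xi))^T$. The mean is within $3L^2e^{-\Lambda^2/4}=\alpha/4$ of $E[\tilde z\tilde z^T]$, which is within $2\eta D+\eta^2D^2\le\alpha/4$ of $G$.

The targets are real, so taking real parts leaves every bias at most $\alpha/2$. All frequencies used have norm at most $2B$. Hence $|\kappa|\le K$, and each record has second moment at most $V=K^2L^4(1+\sigma^2+\tau^2)$.

We use the standard median-of-means rule (Hsu & Sabato, 2016). By Chebyshev's inequality, an average of $\lceil144V/\alpha^2\rceil$ records is within $\alpha/6$ of its mean with probability at least $3/4$. Form $O(\ln(2n_ST/\delta))$ independent averages. Except with probability $\delta/(2n_ST)$, more than half are this accurate. Return any average lying within $\alpha/3$ of more than half of the averages. It is then within $\alpha/2$ of the mean.

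A union bound covers all rounds and estimates. The projection in line 3 cannot increase the distance to $G$. $\square$

**Proof:** (of Theorem 1) We bound the number of $\emptyset$ outputs, verify the widths, and then justify the output "known". Assume (3).

**Step 1** Each $\emptyset$ more than doubles $\det\Sigma$, because $\det(\Sigma+\hat G)\ge(1+\operatorname{tr}\Sigma^{-1}\hat G)\det\Sigma$. After $k$ such outputs, $\operatorname{tr}\Sigma\le n^2\alpha+k$. The arithmetic-geometric mean inequality gives
$$2^{k/n}\le1+\frac{k}{n^2\alpha}\le\frac{1+k/n}{\alpha}\le\frac{2\cdot2^{k/(2n)}}{\alpha}.$$
Thus $k\le k^*$.

**Step 2** By (3), the true row $\theta_j$ is feasible in line 5. Let $d_j=\hat\theta_j-\theta_j$. Then $\|d_j\|\le2$, and $\|\hat Gd_j\|\le4\alpha$ for every stored $\hat G$. Since $k^*\ge n$,
$$d_j^T\Sigma d_j\le4n\alpha+8k^*\alpha\le12k^*\alpha.$$
Cauchy–Schwarz gives $(d_j\cdot z)^2\le12k^*\alpha\,z^T\Sigma^{-1}z$. Summing over $j$ proves Condition 1.

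**Step 3** If the output is "known", then $\operatorname{tr}(\Sigma^{-1}G)\le1+\alpha\|\Sigma^{-1}\|\le2$. By (1), $E\,W(z)^2\le24k^*n_S\alpha\le\epsilon^2$.

The bound on $K^2$ follows from $4\tau B\Lambda\le8\tau^2B^2+\Lambda^2/2$. $\square$

## 1.3 Notes

Some departure from the feedback rule is necessary. Take $x\sim N(0,1)$, $g(y)=E[x\mid y]$ and $\phi(x,u)=\sin(x-u)$. The variable $x-g(y)$ is symmetric and independent of $y$. A learner that always plays $g(y)$ therefore cannot distinguish $M=1$ from $M=-1$.

Our main examples of smooth maps are *ridge features* with activation $h$:
$$\phi_j(x,u)=n^{-1/2}\,\chi_j(u)\,h\big(a_j\cdot x+b_j(u)\big),\qquad\|a_j\|\le1,\quad|\chi_j|\le1.$$
The functions $b_j$ and $\chi_j$ are otherwise arbitrary. For $h=\cos$, Definition 1 holds with $B=1$, $L=\sqrt n$ and $\eta=0$.

For $h=\operatorname{erf}$ or $h=\tanh$, the function $h'/2$ is a probability density. Its characteristic function $\psi(r)$ is $e^{-r^2/4}$ or $(\pi r/2)/\sinh(\pi r/2)$, respectively. Fourier inversion gives
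$$h(t+b)=h(b)+\frac2\pi\int_0^\infty\psi(r)\,\frac{\sin(r(t+b))-\sin(rb)}{r}\,dr.$$
Deleting $r<\eta$ costs at most $\eta|t|$. Deleting $r>B\ge1$ costs at most $2\int_B^\infty\psi$. What remains has a spectral measure dominated by a measure of mass $O(1+\ln(B/\eta))$ that does not depend on $b$. Mixing over the $n$ directions $a_j$ gives $L=O(\sqrt n\,(1+\ln(B/\eta)))$, with
$$B=O\big(\sqrt{\ln(1/\eta)}\big)\ \text{ for erf},\qquad B=O(\ln(1/\eta))\ \text{ for tanh}. \tag{4}$$

Gaussian radial basis functions of width $\ell$, scaled by $n^{-1/2}$, are also covered. Truncating their Gaussian spectrum gives $L=1$ and $B=(\sqrt{n_S}+\sqrt{2\ln(1/\eta)})/\ell$.

## 1.4 Related Work

Correcting nonlinear functions for Gaussian measurement error is classical (Stefanski, 1989), as is the exponential cost of recovering high frequencies (Fan, 1991). Butucea and Taupin (2008) deconvolve a least-squares criterion, and Dedecker et al. (2014) do so for stationary autoregressions. Those settings have no action that depends on the measurement error.

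Adding noise deliberately is the basis of simulation-extrapolation (Cook & Stefanski, 1994), randomized selective inference (Tian & Taylor, 2018) and data fission (Leiner et al., 2025). Lemma 1 combines that idea, applied in a single direction, with a weight that restores the law of the unperturbed action. The determinant argument in Step 1 is standard (Abbasi-Yadkori et al., 2011).

# 2 Application to Reinforcement Learning

We now use Algorithm 1 to explore a partially observed system. We then examine the two assumptions that distinguish the result from its fully observed counterpart: smoothness and resets.

## 2.1 Problem Formulation

An episode has $H\ge2$ steps and starts from a state $x_1$ with known distribution. At step $t$ the agent sees $y_t$, chooses $u_t\in A$, and receives the reward $R(x_t,u_t)\in[0,1]$, where
$$y_t=x_t+v_t,\qquad x_{t+1}=M\phi(x_t,u_t)+w_t. \tag{5}$$
The noises $v_t\sim N(0,\tau^2I)$ and $w_t\sim N(0,\sigma^2I)$ are independent. Only $M$ is unknown. Put
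$$D=1+\max\big\{(E\|x_1\|^2)^{1/2},\ \sqrt{n_S}\,(1+\sigma)\big\},$$
so that $E(1+\|x_t\|)^2\le D^2$ at every step.

A *policy* may randomize and may use all readings, actions and rewards seen so far in the episode. Its value $V^\pi$ is its expected total reward. It is *$\epsilon$-optimal* if $V^\pi\ge\sup_{\pi'}V^{\pi'}-\epsilon$. The *sample complexity* of an algorithm bounds, with probability $1-\delta$, the number of episodes in which its policy is not $\epsilon$-optimal. The *size* of a problem is $N=\max\{n,n_S,H,D,1/\epsilon\}$.

## 2.2 Algorithm

Every policy $\pi$ defines a source. Choose $t$ uniformly from $\{1,\dots,H-1\}$ and run $\pi$ until step $t$. The hidden input is $x_t$. The context consists of $t$, the history preceding $y_t$, and the random seed of $\pi$. The feedback rule is $\pi$ itself. One episode provides one trial, with $y^+=y_{t+1}$.

---

**Algorithm 2** Exploration Through a Noisy Sensor

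Initialize Algorithm 1 with accuracy $\epsilon_0=\min\{1,\epsilon\sigma/(2H^3)\}$ and $T=\lfloor k^*\rfloor+1$. Repeat:

1. Set $b(x,u)=\min\{1,W(\phi(x,u))/(2\sigma)\}$.
2. In the model (5) with matrix $\hat M$, find a policy $\pi$ that maximizes, to within $\epsilon/2$,
$$U(\pi)=E^\pi_{\hat M}\Big[\sum_{t\le H}R(x_t,u_t)+H\sum_{t<H}b(x_t,u_t)\Big].$$
3. Run one round of Algorithm 1 on the source of $\pi$. If the output is "known", follow $\pi$ in all later episodes.

---

Line 2 is the planning assumption. It asks for the solution of a known partially observed model, and we make no claim about its running time.

**Theorem 2** *There is an absolute constant $C$ with the following property. If $\phi$ is $(B,L,\eta)$-smooth with $\eta=(N+1/\sigma)^{-C}$, then Algorithm 2 has sample complexity at most*
$$\mathrm{poly}\big(N,L,\sigma,1/\sigma,\tau,\ln(1/\delta)\big)\cdot e^{16\tau^2B^2}.$$

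## 2.3 Analysis

**Proof:** (of Theorem 2) For $C$ large enough, $\eta\le\alpha/(12D)$, so Theorem 1 applies. Assume the three conditions of Definition 2.

Two Gaussians with covariance $\sigma^2I$ are at total variation distance at most the distance between their means divided by $2\sigma$. By Condition 1, $b(x,u)$ therefore bounds the distance between the true and estimated transitions at $(x,u)$.

Let $Z=\sum_{t<H}b(x_t,u_t)$. For any policy, couple the two trajectories, including their hidden states, until their transitions first differ. This shows that their total variation distance is at most both $E^\pi_MZ$ and $E^\pi_{\hat M}Z$. The total reward lies in $[0,H]$, and the quantity inside $U$ lies in $[0,H^2]$. Consequently, for every $\pi$,
$$V^\pi\le U(\pi)\le V^\pi+(H+H^2)\,E^\pi_MZ. \tag{6}$$

Within $T$ rounds, some policy $\pi$ is declared known. Condition 2 and Jensen's inequality give $E^\pi_MZ\le H\epsilon_0/(2\sigma)$. By (6), every policy $\pi'$ satisfies
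$$V^{\pi'}\le U(\pi')\le U(\pi)+\epsilon/2\le V^\pi+H^3\epsilon_0/\sigma+\epsilon/2\le V^\pi+\epsilon.$$
The number of earlier episodes is at most $T$ times the trial count of Theorem 1. $\square$

## 2.4 The Smoothness Assumption

The difficulty of deconvolution does not by itself make control difficult, since an agent may not need the quantities it cannot estimate. The next theorem shows that features able to oscillate below the sensor's resolution do obstruct control.

**Theorem 3** *Fix $\sigma,\tau>0$. Let $m$ be large and $\Delta=\tau/\sqrt m$. Let $f_1,\dots,f_d:\mathbb R\to[-1,1]$. Suppose that some $f=\sum_k\lambda_kf_k$ with $|\lambda_k|\le1$, and some $a\in(0,1]$, satisfy*
$$|f(r\Delta)-(-1)^ra|\le2^{-m}a\qquad(r=0,\dots,m). \tag{7}$$
*Then there is a family of problems, differing only in $M$, with $H=2$, $A=\{0,1\}^m$ and size $\mathrm{poly}(m,d,1/a)$, whose features have the form $n^{-1/2}\mathbf 1\{u(j)=b\}f_k(x(l))$. For every algorithm, there is a member on which, with probability $1-o(1)$, none of the first $2^{m/2}$ episodes uses a $1/4$-optimal policy.*

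**Proof:** We hide random signs from the sensor, build a lock from them, and show that wrong guesses reveal almost nothing about its key.

**Step 1** Let $r$ be binomial with parameters $(m,1/2)$. Let $p_\pm$ be the law of $r\Delta$ given $(-1)^r=\pm1$. Write $\varphi_\tau$ for the density of $N(0,\tau^2)$. The function $(p_+-p_-)*\varphi_\tau$ is $2^{1-m}$ times an $m$th finite difference of $\varphi_\tau$. Hence
$$\mathrm{TV}(p_+*\varphi_\tau,\ p_-*\varphi_\tau)\le2^{-m}\Delta^m\|\varphi_\tau^{(m)}\|_1\le2^{-m}(\Delta/\tau)^m\sqrt{m!}\le2^{-m}. \tag{8}$$
The middle inequality holds because the $m$th Hermite polynomial has Gaussian second moment $m!$.

**Step 2** For each $j\le m$, the state has two blocks $E_j$ and $F_j$, each of $m$ coordinates. Give every such coordinate $l$ a sign $s_l$. The signs are uniform subject to having product $+1$ within each $E_j$. Given the signs, draw $x_1(l)\sim p_{s_l}$ independently.

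There is a feature for every $l\in E_j\cup F_j$, $b\in\{0,1\}$ and $k\le d$, so $n=4m^2d$. The state also has $n_0=\lceil(10\sigma n/a)^2\rceil$ *output* coordinates, which start at zero.

The matrix $M$ is determined by a key $u^*\in\{0,1\}^m$. Each output row has entry $\lambda_k/\sqrt n$ in position $(l,b,k)$ in two cases:

- $l\in E_j$ and $b=u^*(j)$;
- $l\in F_j$ and $b\ne u^*(j)$.

All other entries of $M$ are zero. Both $\phi$ and the rows of $M$ have norm at most 1.

An action thus selects $E_j$ where it agrees with the key and $F_j$ elsewhere. Let $S$ be the sum of the $m^2$ selected signs. By (7), every output coordinate of $x_2$ has conditional mean $(a/n)(S+e)$, where $|e|\le m^22^{-m}$.

Let $X$ be $n/a$ times the average of the output coordinates. The reward is 1 if $X$ is at distance less than 1 from $m^2+4\mathbb Z$, and 0 otherwise. The first reward is constant. At the second step, $X$ equals $S+e$ plus Gaussian noise of standard deviation at most $1/10$. Playing $u^*$ gives $S\equiv m^2\pmod4$, so its expected second reward is at least $0.99$.

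**Step 3** The sum of the signs in $F_j$ has characteristic function $\cos^mt$. For $E_j$ it is $\cos^mt+(i\sin t)^m$. Any action other than $u^*$ selects at least one block $F_j$. Replacing the selected $E$-blocks one at a time therefore shows that the characteristic function of $S$ differs from $\cos^{m^2}t$ by at most
$$m\,|\sin t\cos t|^m\le m2^{-m}.$$
The variable $S$ takes at most $m^2+1$ integer values. By Fourier inversion, it is within total variation $m^32^{-m}$ of a sum $S_0$ of $m^2$ independent signs.

Define a *null episode* that does not involve the key. Its first reading is drawn as though all signs were $+1$. Its second state is drawn using an independent $S_0$ in place of $S+e$, whatever the action. Its expected second reward is at most $0.51$.

Three changes turn a true episode into a null episode:

1. Replace the first reading by one that is independent of the signs. By (8), this changes the joint law of the signs and reading by at most $2m^22^{-m}$.
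2. Set $e=0$. Given the first state and action, this changes the law of $x_2$ by at most $\sqrt{n_0}\,a|e|/(2n\sigma)=O(m^22^{-m})$.
3. For $u_1\ne u^*$, replace $S$ by $S_0$. This costs at most $m^32^{-m}$.

Change 2 is made first, so that $x_2$ depends on $x_1$ only through the signs. We obtain a coupling under which the episodes agree, unless $u_1=u^*$ or an event of probability $\rho=O(m^32^{-m})$ occurs.

Choose the key uniformly. In null episodes the actions are independent of the key. The probability that $u_1=u^*$ in any of the first $2^{m/2}$ true episodes is therefore at most $2^{m/2}(2^{-m}+\rho)=o(1)$. Fix a key for which this bound holds.

The coupling also shows that a policy's expected second reward is at most $0.51+\rho+\Pr(u_1=u^*)$. A $1/4$-optimal policy must then play $u^*$ with probability at least $1/5$. Considering the first episode that uses such a policy, we conclude that one occurs with probability $o(1)$. $\square$

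We can now locate the threshold. A *bandwidth profile* is a nonincreasing function $B:(0,1/2]\to[0,\infty)$. Its class consists of all feature maps that are $(B(\eta),n/\eta,\eta)$-smooth for every $\eta$. In both corollaries, $\sigma,\tau>0$ are fixed and $\delta=1/3$.

**Corollary 1** *The class of a bandwidth profile has sample complexity polynomial in $N$ if and only if $B(\eta)=O(\sqrt{\ln(1/\eta)})$.*

**Proof:** Sufficiency follows from Theorem 2.

For necessity, take a sequence $a\to0$ along which $B(a)^2/\ln(1/a)\to\infty$. Apply Theorem 3 with
$$m=\big\lfloor\min\{1/a,\ \tau^2B(a)^2/\pi^2\}\big\rfloor,\qquad d=1,\qquad f_1(t)=a\cos(\pi t/\Delta).$$
The resulting features belong to the class. For $\eta\ge a$, take $\tilde\phi=0$. For $\eta<a$, represent them exactly, with $L=\sqrt n$ and bandwidth $\pi/\Delta\le B(a)\le B(\eta)$.

The size is polynomial in $1/a$, whereas $m/\ln(1/a)\to\infty$. Hence $2^{m/2}$ exceeds every polynomial in the size. $\square$

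For these cosine features, of bandwidth $B=\pi\sqrt m/\tau$, the lower bound is $2^{\tau^2B^2/(2\pi^2)}$. The exponent in Theorem 2 is therefore correct up to a constant.

**Corollary 2** *For ridge features, the worst-case sample complexity over problems of size at most $N$ behaves as follows as $N\to\infty$. Here $c>0$ is an absolute constant.*

| Activation | Sample complexity |
|---|---|
| $\cos$ | $N^{O(1)}$ |
| $\operatorname{erf}$ | between $N^{c\tau^2}$ and $N^{O(1+\tau^2)}$ |
| $\tanh$ | $\exp(\Theta(\ln^2N))$ |
| $\operatorname{sign}$ | at least $\exp(N^c)$ |

**Proof:** The upper bounds follow from Theorem 2 and Section 1.3.

For $h=\operatorname{erf}$ or $\tanh$, convolve the square wave $\operatorname{sign}\cos(\pi t/\Delta)$ with the density $h'/2$. The result is
$$-1+\sum_{k\in\mathbb Z}\big[h(t-2k\Delta+\Delta/2)-h(t-2k\Delta-\Delta/2)\big].$$
By the Fourier series of the square wave, its value at $r\Delta$ is $(-1)^ra$, where
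$$a=\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}\,\psi\!\left(\frac{(2k+1)\pi}{\Delta}\right)\ge\frac12\,\psi\!\left(\frac{\pi\sqrt m}{\tau}\right).$$
The inequality holds because the terms alternate and decrease in magnitude. Thus $1/a\le2e^{\pi^2m/(4\tau^2)}$ for erf, and $1/a\le2e^{\pi^2\sqrt m/(2\tau)}$ for tanh.

Keep the $\mathrm{poly}(m)$ terms for which $2k\Delta$ is within $m+\Delta$ of $[0,m\Delta]$. On that interval the omitted terms total at most $\int_{|t|\ge m}h'(t)\,dt$, which is at most $2^{-m}a$ for large $m$. The constant $-1$ is a combination of two copies of the constant ridge function $h(1)$, with coefficients of magnitude below 1.

Theorem 3 now gives the lower bound $2^{m/2}$ at size $\mathrm{poly}(m)\,e^{O(m/\tau^2)}$ for erf, and at size $e^{O(\sqrt m)}$ for tanh.

For sign, use $f_k(t)=\operatorname{sign}(t-(k-\frac12)\Delta)$ for $0\le k\le m$. Take $\lambda_k=(-1)^k$ for $k\ge1$, and $\lambda_0=1+\sum_{k\ge1}\lambda_k\in\{0,1\}$. Then (7) holds exactly with $a=1$, and the size is polynomial in $m$. $\square$

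With an exact sensor, all four classes have polynomial sample complexity.

## 2.5 The Reset Assumption

Strehl and Littman's agent learns along a single trajectory. Under sensor noise this can be impossible, even where Theorem 2 gives a polynomial bound with resets. In the following example actions do not affect the state, so the obstacle is not an irreversible mistake.

**Theorem 4** *For large $m$ there is a family of systems (5), differing only in $M$, with $(9/\tau,L,0)$-smooth features and with $n,n_S,D,L,\sigma,1/\sigma,\tau\le\mathrm{poly}(m)$, such that the following hold on a single trajectory of length $T=\lfloor2^{m/2}\rfloor$.*

1. *An agent that knows $M$ earns reward 1 at every step after the first, with probability $1-o(1)$.*
2. *Every learning algorithm earns no reward on some member, with probability $1-o(1)$.*

**Proof:** The system writes a key into its state once. It stores each bit as a product of signs, which it continually rerandomizes.

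**Step 1** We describe the system in rescaled units. Let $\rho=m^{-5}$. The process noise has standard deviation $1/m$, and the sensor noise has standard deviation $1/\rho$. Put
$$s(z)=\sin(\rho z)/\rho,\qquad P(z)=(3z-z^3)/2,\qquad\ell=10m+4.$$
Let $u^*\in\{\pm1\}^m$ be the key. Each bit $u^*(j)$ has its own block of coordinates. The block contains *shares* $z_l$ and *masks* $r_{l,0},\dots,r_{l,\ell}$, for $l\in\mathbb Z/m\mathbb Z$. Before noise is added, the updates are
$$r_{l,0}\leftarrow0,\qquad r_{l,k+1}\leftarrow P(s(r_{l,k})),\qquad z_l\leftarrow P\big(s(z_l)\,s(r_{l,\ell})\,s(r_{l+1,\ell})\big).$$
All these coordinates start at 1, except that $z_0$ starts at 0.

One further coordinate $f$ starts at $m\pi/(2\rho)$ and has update $f\leftarrow0$. The update of $z_0$ in block $j$ receives the extra term $u^*(j)\sin^m(\rho f/m)$. Thus at time 2, $z_0$ equals $u^*(j)$ plus noise.

Actions lie in $\{\pm1\}^m$. The reward is 1 if $u(j)=\prod_l\operatorname{sign}z_l$ in every block $j$, and 0 otherwise. We take $\operatorname{sign}0=0$.

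Every update is a linear combination, with polynomially bounded coefficients, of $\sin^m(\rho f/m)$ and of products of at most nine factors $\sin(\rho\,\cdot)$. These functions have bandwidth at most $9\rho$ and Fourier mass at most 1. Take them, divided by $\sqrt n$, as the features. Multiplying the state by a suitable $1/\mathrm{poly}(m)$ makes every row of $M$ have norm at most 1, and it preserves $\tau B$.

We make two changes for the analysis. First, delete the extra term after the first step. Its expected magnitude is at most $m^{-m}$, so this costs at most $\mathrm{poly}(m)\,m^{-m}$ in total variation per step. Second, condition each process noise variable to have magnitude at most $0.005$. This costs $e^{-\Omega(m^2)}$ per variable. The total cost over $T$ steps is $o(1)$. The noise remains symmetric, and all shares and masks now have magnitude at most $1.005$.

**Step 2** We show that the key is preserved. A *chain* is a sequence $r_{l,0},\dots,r_{l,\ell}$ at consecutive times. A chain beginning at time 2 or later starts from pure noise, whose density is $O(m)$.

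On $[-\frac12,\frac12]$, the derivative of $P\circ s$ is at least $1.1$. Given the later noise, the starting values for which a chain stays in this interval through position $10m$ therefore form a set of diameter at most $1.1^{-10m}\le2^{-m}$.

Once the magnitude exceeds $1/2$, direct evaluation shows that the next four magnitudes are at least $0.68$, $0.85$, $0.96$ and $0.99$. All later magnitudes are at least $0.99$. The masks present at time 1 satisfy this last bound throughout.

With probability $1-o(1)$, every $r_{l,\ell}$ used up to time $T$ is thus within $0.01$ of $\pm1$. If the three arguments of a share update are this close to $\pm1$, the product passed to $P$ has magnitude in $[0.96,1.02]$. The new share is then within $0.01$ of the product of their signs. Each mask enters two shares, so $\prod_l\operatorname{sign}z_l=u^*(j)$ at all times $2,\dots,T$. Always playing $u^*$ proves the first claim.

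**Step 3** We show that the readings hide the key. The laws $N(z,\rho^{-2})$ with $|z|\le2$ have a common component of mass at least $1-2\rho$. The sensor can therefore be simulated from one that independently reveals each share or mask exactly with probability $2\rho$, and otherwise reveals nothing. Readings of $f$ are now independent of everything else.

Within a block, call a time $t\ge\ell+2$ *clean* if no variable is revealed in any of the $m$ chains ending at $t$. With probability $1-o(1)$, the pattern of revealed positions has three properties in every block, up to time $T+m$:

- Nothing is revealed through time $\ell+2$. There are only $O(m^4)$ such variables in total.
- Every $m$ consecutive times from $\ell+2$ onward include a clean time. Distinct times involve disjoint chains, so a given window fails with probability at most $(2\rho m(\ell+1))^m\le2^{-m}$.
- In every $m$ consecutive times, some share is never revealed. A given window fails with probability at most $(2\rho m)^m\le2^{-m}$.

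Fix such a pattern and a block $j$. Let $t_1=\ell+2<t_2<\cdots$ be its clean times. Set $l_0=0$. For $k\ge1$, let $l_k$ index a share that is unrevealed at times $t_k+1,\dots,t_{k+1}$. Negate the following variables:

- share $l_0$ at times $2,\dots,t_1$;
- share $l_k$ at times $t_k+1,\dots,t_{k+1}$, for each $k\ge1$;
- all variables in the chains ending at $t_k$ whose indices lie in the cyclic interval $l_{k-1}+1,\dots,l_k$, taken to be empty if $l_k=l_{k-1}$.

For a nonempty interval, the last operation negates $r_{l,\ell}r_{l+1,\ell}$ exactly when $l\in\{l_{k-1},l_k\}$. It therefore passes the sign change from one share to the next.

The updates are odd in each argument and the noise is symmetric. Hence this transformation maps the law of the trajectory with bit $u^*(j)$ to the law with bit $-u^*(j)$. It changes no revealed value. Given the pattern, the readings consequently have the same law for all keys.

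Choose the key uniformly, and run any algorithm on the readings with all rewards replaced by zero. It plays the key with probability at most $T2^{-m}+o(1)=o(1)$. On the event of Step 2, the real run agrees with this run, and earns nothing, until the key is played. Averaging over keys proves the second claim. $\square$

## 2.6 Related Work

For the fully observed model, Kakade et al. (2020) prove square-root regret. Song and Sun (2021) explore by accumulating the feature covariances of successive policies, and the outer loop of Algorithm 2 follows their pattern. Musavi et al. (2026) identify systems with analytic features without active exploration. These methods evaluate the features at the true state.

Under partial observation, strong guarantees are known for linear dynamics (Lale et al., 2020), and Sattar et al. (2026) survey the bilinear case. More general results use finitely many latent states or a low-rank structure, together with an observability condition (Liu et al., 2022, 2023; Uehara et al., 2022). Lee et al. (2023) instead reveal the hidden states after each episode. Our model need not have finite rank, discretizing it is exponential in $n_S$, and its states are never revealed. We know of no earlier polynomial exploration bound for this model under sensor noise.

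Inequality (8) is a standard moment-matching estimate for Gaussian mixtures (see Wu & Yang, 2020). Theorem 4 borrows refreshed secret sharing from Ishai et al. (2003), and the reduction from noisy readings to random revelations from Duc et al. (2014).

## Conclusion

Efficient exploration of linearly parameterized systems survives Gaussian sensor noise when the agent can reset and the features have Gaussian spectral decay. Resets cannot be dropped, and the decay condition is sharp among bandwidth profiles.

Several questions remain. We have not optimized the polynomial factors or the constant multiplying $\tau^2B^2$. The algorithm needs to know the sensor noise and the initial distribution. Definition 1 also requires one spectral measure to serve all actions, so features such as $\cos(u\cdot x)$ with high-dimensional $u$ need a further idea.
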